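# The Number of Covariates That Optimal Subdata Can Carry in Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling makes linear mixed models affordable on large hierarchical data. For $n$ points drawn from $R$ groups, Zhu, Wang and Sun derived $D$- and $A$-optimality bounds and attained them with an orthogonal array in each group. That recipe needs fewer than $n/R$ covariates. We ask for how many covariates the bounds can be attained at all. Counting degrees of freedom suggests $n-R$. We prove that the number is at most $n-2R+2$ unless $R$ is a multiple of four, and that this value is exact for infinite families with $R\equiv2\pmod4$. For odd $R$, a new construction from two conference matrices comes within three covariates of our upper bound whenever its ingredients exist. It gives mixed orthogonal arrays $\mathrm{OA}(4R,R^12^{2R-2})$, which are much wider than those previously found by computer search. We also show that, beyond the limit, $D$-optimality can force unequal group sizes, even when all groups share one design region.

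## 1 Introduction

When a data set is too large to analyze in full, a common remedy is to fit the model on a carefully chosen subset. For linear regression, Wang et al. (2019) chose this subset by the $D$-criterion, and Wang et al. (2021) chose it to resemble a two-level orthogonal array (OA). See Yang et al. (2026) for recent work on subdata selection and Lin and Stufken (2025) for a review of OAs.

Hierarchical data call for a model with group effects. Zhu et al. (2024) bounded the information in $n$ points from $R$ groups under a random-intercept model. They showed that their bounds are attained when every group contributes $m=n/R$ points forming an OA, and they built group-orthogonal subsampling (GOSS) on this fact. An OA with $m$ runs has at most $m-1$ columns, so the argument is silent once the number $d$ of covariates reaches $m$. It is natural to ask how large $d$ can be before the bounds become unattainable.

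The question turns out to concern the mixed arrays $\mathrm{OA}(n,R^12^d)$ of strength two. Rao's bound for them is $d\le n-R$ (Hedayat et al., 1999). Sloane and Stufken (1996) gave a linear programming bound, Mukerjee and Wu (1995) gave conditions for saturated and nearly saturated arrays, and Schoen et al. (2010) settled small run sizes by enumeration. The closest earlier work treats $m=4$. Suen (1989) reached $d=3R$ for $R\equiv0\pmod4$ and $d=2R+2$ for $R\equiv2\pmod4$, and found examples for odd $R\le9$. Kuhfeld and Suen (2005) searched by computer for odd $R$ up to $31$. To our knowledge, there has been no general explanation of the shortfall from Rao's bound, and no general construction for odd $R$.

In this paper, we show that each group costs about two degrees of freedom instead of one, unless $4\mid R$. The resulting bound holds for every group size. It proves Suen's arrays for $R\equiv2\pmod4$ optimal, and it determines the exact answer for even $R$ and $4\mid m$ whenever the relevant Hadamard matrices exist. For odd $R$ we give an explicit construction that nearly meets the bound. Finally, we show that the loss is caused by equal group sizes, and that doubling at most three groups recovers almost all of the lost covariates.

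Section 2 sets up the problem. Section 3 gives the upper bound. Section 4 presents the constructions and the result on unequal groups. Section 5 compares numerical values, and Section 6 lists what remains open. All proofs are in the Supplementary Materials at the end.

## 2 The framework

Suppose the subdata contain $n_i$ points from group $i$, with $n=\sum_{i=1}^Rn_i$, and follow the model
$$y_{ij}=\beta_1+\mathbf z_{ij}^T\boldsymbol\beta_{-1}+a_i+e_{ij},\qquad \mathbf z_{ij}\in[-1,1]^d .$$
The $a_i$ and $e_{ij}$ are uncorrelated, with mean zero and variances $\sigma_A^2>0$ and $\sigma_E^2>0$. Put $p=d+1$, $\rho=\sigma_A^2/\sigma_E^2$ and $\gamma_i=1/(1+n_i\rho)$.

Let $\mathbf Z$ be the $n\times d$ covariate matrix, $\mathbf Z_i$ its rows in group $i$, and $\mathbf X_i=(\mathbf 1,\mathbf Z_i)$. The information matrix of the generalized least squares estimator is
$$\mathbf M=\sigma_E^{-2}\sum_{i=1}^R\mathbf X_i^T\Big(\mathbf I-\frac{1-\gamma_i}{n_i}\mathbf 1\mathbf 1^T\Big)\mathbf X_i. \tag{1}$$
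With $m=n/R$ and $\gamma=1/(1+m\rho)$, Theorems 1 and 2 of Zhu et al. (2024) state that
$$|\mathbf M|\le D_0:=\frac{\gamma n^p}{\sigma_E^{2p}},\qquad \operatorname{tr}(\mathbf M^{-1})\ge\frac{p\sigma_E^2+m\sigma_A^2}{n}. \tag{2}$$

We ask when equality is possible for some choice of points in the cube. A negative answer applies to every full data set. A positive answer supplies a target that subdata can approximate, as the OA does in GOSS.

## 3 Limits of OAs for the linear mixed model

Call $\mathbf Z$ an *$(R,m,d)$-array* if it is an $Rm\times d$ matrix with entries $\pm1$, its rows form $R$ groups of size $m$, and
$$\mathbf Z^T\mathbf Z=n\mathbf I_d,\qquad \mathbf 1^T\mathbf Z_i=\mathbf 0\quad(i=1,\dots,R).$$
Appending the group label as a column gives an $\mathrm{OA}(n,R^12^d)$ of strength two, and conversely.

**Lemma 1.** *Equality holds in either bound of (2) if and only if $n_1=\dots=n_R$ and $\mathbf Z$ is an $(R,m,d)$-array.*

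Lemma 1 is essentially the classical principle of orthogonal blocking; see Goos and Vandebroek (2001). Columns must be balanced within each group, but they need be orthogonal only overall. The answer to our question is therefore
$$f(R,m)=\max\{d:\text{an }(R,m,d)\text{-array exists}\}.$$
If $d\ge2$, then $m$ is even and $4\mid n$. Rao's bound only counts dimensions, and the next theorem shows how much this count misses.

**Theorem 1.** *If an $(R,m,d)$-array with $d\ge2$ exists, then*
$$d\le\begin{cases}n-R,&R\equiv0\pmod4,\\ n-2R+1,&R\equiv1\pmod4,\\ n-2R+2,&R\equiv2\pmod4,\\ n-2R-1,&R\equiv3\pmod4.\end{cases}$$
*For $R=3$, moreover, $d\le n-8$.*

The proof examines the projection onto the unused degrees of freedom, in the spirit of Mukerjee and Wu (1995). Inner products of $\pm1$ vectors satisfy congruences modulo four, which are familiar from Ehlich (1964). These congruences force the projection to have rank at least $R-2$ when $4\nmid R$.

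## 4 Constructing optimal subdata

A $k\times w$ *partial conference matrix* has zeros in positions $(1,1),\dots,(k,k)$, entries $\pm1$ elsewhere, and orthogonal rows. When $k=w$ it is a conference matrix of order $w$. Paley (1933) constructed one of order $q+1$ for every odd prime power $q$, and a Hadamard matrix of order $q+1$ when $q\equiv3\pmod4$. A skew-Hadamard matrix of order $w$ also yields a conference matrix of order $w$.

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be orthonormal vectors, called *letters*, and write
$$[\alpha,\beta]=\tfrac12(\alpha+\beta)\mathbf e_1+\tfrac12(\alpha-\beta)\mathbf e_2 .$$
For $\alpha,\beta=\pm1$, this is one of $\pm\mathbf e_1,\pm\mathbf e_2$. A *word* is a sequence of signed letters. Algorithm 1 builds orthogonal words of odd length and turns them into columns.

> **Algorithm 1** (groups of size four)
>
> **Input:** an odd $R\ge3$, and partial conference matrices $\mathbf U$ of size $k\times(R+1)$ and $\mathbf C$ of size $k\times(R-1)$.
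>
> 1. For $x=1,\dots,k$ and $s=\pm1$, form the word $\mathbf w_{x,s}$ of length $R$ with entries
> $$\mathbf w_{x,s}(y)=\begin{cases}[U_{xy},\,sC_{xy}],&y\le R-1,\ y\ne x,\\ s\,\mathbf e_3,&y=x,\\ [U_{xR},\,U_{x,R+1}],&y=R.\end{cases}$$
> 2. Replace $\mathbf e_1,\mathbf e_2,\mathbf e_3$ by $(1,1,-1,-1)^T$, $(1,-1,1,-1)^T$, $(1,-1,-1,1)^T$.
>
> **Output:** the $2k$ resulting columns of length $4R$.

**Theorem 2.** *Algorithm 1 returns an $(R,4,2k)$-array. Consequently:*

*(i) if conference matrices of orders $R-1$ and $R+1$ exist, then $f(R,4)\ge2R-2$;*

*(ii) with no existence assumption, $(2/3-o(1))R\le f(R,4)\le2R+1$ as $R\to\infty$ through odd values.*

**Remark 1.** The hypothesis of (i) holds for every odd $R$ from $3$ to $19$ and from $25$ to $31$, and whenever $R$ and $R-2$ are both prime powers. Under the skew-Hadamard conjecture, it holds for $R=q$ and $R=q+2$ for every prime power $q\equiv1\pmod4$. Ingredients of neighboring orders are also combined in the Hadamard constructions of Spence (1975) and Miyamoto (1991).

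We next pass to larger groups. Write $H_t$ for a Hadamard matrix of order $t$.

**Theorem 3.**

*(i) Let $4\mid R$ and let $m$ be even. If $H_R$ and $H_{2m}$ exist, then $f(R,m)=n-R$.*

*(ii) Let $R\equiv2\pmod4$ and $4\mid m$. If $H_{2R}$ and $H_m$ exist, then $f(R,m)=n-2R+2$.*

*(iii) Let $R\ge3$ be odd, and let conference matrices of orders $R\pm1$ exist. Suppose that $m=4$, or that $8\mid m$ and $H_{4R}$ and $H_{m/2}$ exist. Then*
$$n-2R-2\le f(R,m)\le\begin{cases}n-2R+1,&R\equiv1\pmod4,\\ n-2R-1,&R\equiv3\pmod4,\end{cases}$$
*and $f(3,m)=3m-8$.*

The arrays in (i) and (ii) come from standard product methods (Agaian, 1985; Suen, 1989; Wang and Wu, 1991). What is new in (ii) is that they cannot be improved. By Paley's theorem, (ii) applies whenever $2R-1$ is a prime congruent to $3$ modulo $8$ and $m\ge4$ is a power of two. Theorem 1 is thus exact for infinitely many $R\equiv2\pmod4$.

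**Remark 2.** When $n\equiv4\pmod8$ and $m>4$, the same method reaches about two thirds of the bound for large $R$ and $m$. For odd $R$, an $H_m$ gives $f(R,m)\ge\lfloor(m-1)/3\rfloor\cdot2k$, with $k$ as in Algorithm 1. For $R\equiv m\equiv2\pmod4$ and $R\ge6$, an $H_{2m}$ gives $f(R,m)\ge\lfloor(2m-2)/3\rfloor\cdot2k$, where the algorithm is run with $R/2$ in place of $R$.

We now turn to the regime with $R$ fixed and $m$ large, which is the asymptotic setting of Zhu et al. (2024). One might hope that the obstruction in Theorem 1 fades as $m$ grows. It does not, whereas the cost of unequal group sizes does.

**Theorem 4.** *Let $R\ge3$, $4\nmid R$, $n=Rm$, $4\mid n$ and $\eta=R^{-4R}$. Suppose that $d\le n-R$, and that $d\ge n-2R+2$ if $R$ is odd and $d\ge n-2R+3$ if $R$ is even.*

*(i) If $m\rho\ge1$, all subdata with equal group sizes satisfy $|\mathbf M|\le e^{-\eta}D_0$.*

*(ii) Let $R'=4\lceil R/4\rceil$. Suppose also that $d\le n-R'$, that $n/R'$ is an even integer, and that $H_{R'}$ and $H_{2n/R'}$ exist. Then there is a $\pm1$ design with $R'-R$ groups of size $2n/R'$ and all other groups of size $n/R'$ for which*
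$$|\mathbf M|>\frac{1+m\rho}{2+m\rho}\,D_0 .$$
*In particular, if $m\rho\ge1/\eta$, every $D$-optimal design on the cube has unequal group sizes.*

The range of $d$ in (ii) is nonempty for every $R$ in the theorem. For example, take $R=3$, $n=24\cdot2^t$ and $d=n-4$. For any fixed $\rho>0$ and all large $t$, groups of sizes $n/2,n/4,n/4$ beat every design with three equal groups. We have not tried to optimize $\eta$.

## 5 Numerical comparisons

Table 1 considers groups of size four. Algorithm 1 matches the earlier values $4,8,12,16$ for $R=3,5,7,9$ and exceeds them in every column of the table. The earlier values come from Kuhfeld and Suen (2005) and the catalogue of Kuhfeld (2010). They are quoted from memory, and no proof depends on them.

**Table 1.** Number of two-level columns in $\mathrm{OA}(4R,R^12^d)$.

| $R$ | 11 | 13 | 15 | 17 | 19 | 25 | 27 | 29 | 31 |
|---|---|---|---|---|---|---|---|---|---|
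| Runs $n$ | 44 | 52 | 60 | 68 | 76 | 100 | 108 | 116 | 124 |
| Earlier arrays | 16 | 17 | 17 | 18 | 19 | 22 | 22 | 23 | 22 |
| **Algorithm 1** | **20** | **24** | **28** | **32** | **36** | **48** | **52** | **56** | **60** |
| **Theorem 1** | **21** | **27** | **29** | **35** | **37** | **51** | **53** | **59** | **61** |
| Rao's bound | 33 | 39 | 45 | 51 | 57 | 75 | 81 | 87 | 93 |

The results also apply to the settings of Zhu et al. (2024). One of their simulations has $R=20$, $m=50$ and $d=50$. No group can then be an OA, yet $f(20,50)=980$, so the bounds (2) are attainable on the cube. Their accelerometer data have $R=17$. With $m=64$, group-orthogonal subdata can carry at most $63$ covariates, while $1052\le f(17,64)\le1055$.

## 6 Concluding remarks

The $D$- and $A$-optimality bounds for the random-intercept model can be attained with far more covariates than one group can hold. The limit is $n-R$ when four divides the number of groups, and at most $n-2R+2$ otherwise. Past that limit, equal group sizes can cease to be optimal.

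Three cases are not fully settled. First, for odd $R\ge5$, Theorem 3 leaves a gap of one or three covariates. Second, the near-optimal construction needs conference matrices of orders $R\pm1$, which do not exist for all odd $R$; in general we prove only the linear bound of Theorem 2(ii). Third, when $n\equiv4\pmod8$ and $m>4$, the constructions of Remark 2 do not meet the upper bound.

## Supplementary Materials

### A Technical proofs

We take $\sigma_E^2=1$ throughout, which only rescales $\mathbf M$.

**Proof of Lemma 1.** By (1), the first diagonal entry of $\mathbf M$ is $\sum_in_i/(1+n_i\rho)$. By strict concavity it is at most $n\gamma$, with equality exactly when the $n_i$ are equal.

For a column $\mathbf c$ of $\mathbf Z$ with group parts $\mathbf c_i$, the diagonal entry is
$$\|\mathbf c\|^2-\sum_i(1-\gamma_i)(\mathbf 1^T\mathbf c_i)^2/n_i\le n.$$
Equality holds exactly when $\mathbf c$ has entries $\pm1$ and sums to zero in every group.

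For positive definite $\mathbf M$ we have $|\mathbf M|\le\prod_kM_{kk}$ and $\operatorname{tr}(\mathbf M^{-1})\ge\sum_k1/M_{kk}$. Each is an equality exactly when $\mathbf M$ is diagonal. When all group sums vanish, $\mathbf M$ is block diagonal with slope block $\mathbf Z^T\mathbf Z$. The lemma follows. ∎

The proof of Theorem 1 needs some notation and two lemmas. Let $4\mid n$, and let $\mathbf Z$ be any $n\times d$ matrix with entries $\pm1$ and rows $\mathbf z_a$, divided into $R$ groups of size $m$. Let $\mathbf G$ be the $n\times R$ matrix of group indicators, and put
$$\mathbf N=n\mathbf I-\mathbf Z\mathbf Z^T-R\,\mathbf G\mathbf G^T,\qquad r=n-R-d .$$
This integer matrix has all diagonal entries equal to $r$.

If $\mathbf Z$ is an $(R,m,d)$-array, then $\mathbf Z\mathbf Z^T/n$ and $\mathbf G\mathbf G^T/m$ are orthogonal projections with mutually orthogonal ranges. Hence $\mathbf N/n$ is an orthogonal projection of rank $r$, and $\mathbf N\mathbf Z$ and $\mathbf N\mathbf G$ vanish.

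Let $\varepsilon_a$ be the product of the entries of $\mathbf z_a$. Two rows differ in an even number of places exactly when $\varepsilon_a=\varepsilon_b$. Therefore
$$\mathbf z_a\cdot\mathbf z_b\equiv\begin{cases}d,&\varepsilon_a=\varepsilon_b,\\ d-2,&\varepsilon_a\ne\varepsilon_b\end{cases}\pmod4. \tag{S1}$$
For odd $d$, this says that $\varepsilon_a\varepsilon_b\,\mathbf z_a\cdot\mathbf z_b\equiv d\pmod4$.

**Lemma S1.** *Let $\mathbf Z$ be any $\pm1$ matrix as above. Choose rows $a_i$ and $b_i$, possibly equal, from group $i$ for each $i$. The $R\times R$ matrix $\mathbf N[a,b]=(N_{a_ib_j})$ has rank at least $R-1$ if $R$ is odd, and at least $R-2$ if $R\equiv2\pmod4$.*

**Proof.** We have $N_{a_ib_j}\equiv-\mathbf z_{a_i}\cdot\mathbf z_{b_j}-R\delta_{ij}\pmod4$, and the difference of two $\pm1$ vectors has even entries.

Subtract row 1 from every other row. For odd $R$, the block with $i,j\ge2$ is now congruent to the identity modulo 2, so it is nonsingular.

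For $R\equiv2\pmod4$, also subtract column 2 from the columns $j\ge3$. For $i,j\ge3$, the entry is now congruent modulo 4 to
$$-(\mathbf z_{a_i}-\mathbf z_{a_1})\cdot(\mathbf z_{b_j}-\mathbf z_{b_2})-R\delta_{ij}\equiv2\delta_{ij}.$$
Half of this block is congruent to the identity modulo 2, so it is nonsingular. ∎

**Lemma S2.** *Let $\mathbf Z$ be an $(R,m,d)$-array with $R$ odd. If $\mathbf N_0$ is an $r\times r$ principal submatrix of $\mathbf N$, then $R|\mathbf N_0|$ is a perfect square.*

**Proof.** Let $\mathbf N_1$ consist of the corresponding $r$ columns of $\mathbf N$. The matrix $\mathbf F=(\mathbf Z,\mathbf G,\mathbf N_1)$ is a square integer matrix, and $\mathbf F^T\mathbf F=\operatorname{diag}(n\mathbf I_d,m\mathbf I_R,n\mathbf N_0)$. Thus
$$|\mathbf F|^2=n^{n-R}m^R|\mathbf N_0|.$$
Both exponents are odd and $nm=Rm^2$. So the integer $R|\mathbf N_0|$ is a rational square, and hence a perfect square. ∎

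**Proof of Theorem 1.** Since $r=\operatorname{rank}\mathbf N\ge0$, we have $d\le n-R$. Lemma S1 gives $r\ge R-1$ for odd $R$ and $r\ge R-2$ for $R\equiv2\pmod4$. It remains to exclude $r=R-1$ and $r=R$ when $R\equiv3\pmod4$, and to exclude $r=4$ when $R=3$. In the first two steps, $\mathbf N_0$ is a principal submatrix using one row from each group.

*Step 1: $R\equiv3\pmod4$ and $r=R-1$.* Here $d\equiv3\pmod4$. Multiply the rows and columns of $\mathbf N_0$ by the signs $\varepsilon_a$. By (S1), the resulting symmetric matrix $\mathbf K$ has diagonal entries $R-1$ and off-diagonal entries congruent to $1$ modulo 4.

The matrix $\mathbf K$ is singular, so it has an integer null vector $\mathbf y$ whose entries have no common factor. Reducing $\mathbf K\mathbf y=\mathbf 0$ modulo 2 gives $y_i\equiv\sum_jy_j$ for every $i$. Hence all $y_i$ are odd, and so is their sum. Then
$$0=\mathbf y^T\mathbf K\mathbf y\equiv(R-2)\sum_iy_i^2+\Big(\sum_iy_i\Big)^2\equiv(R-1)^2\equiv4\pmod8,$$
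which is a contradiction.

*Step 2: $R\equiv3\pmod4$ and $r=R$.* Here $d\equiv2\pmod4$. The diagonal entries of $\mathbf N_0$ equal $R$. By (S1), an off-diagonal entry is congruent to $2$ modulo 4 if its two rows have the same sign $\varepsilon$, and to $0$ otherwise.

If $\ell$ of the chosen rows have $\varepsilon=1$, the number of pairs with equal signs is $\binom R2-\ell(R-\ell)$, which is odd. In the expansion of $|\mathbf N_0|$, permutations moving three or more indices contribute multiples of 8. Therefore
$$|\mathbf N_0|\equiv R^R-R^{R-2}\sum_{i<j}(\mathbf N_0)_{ij}^2\equiv R+4\pmod8 .$$
This gives $R|\mathbf N_0|\equiv5\pmod8$, contradicting Lemma S2.

*Step 3: $R=3$ and $r=4$.* Here $d\equiv1\pmod4$. Choose vectors $\mathbf u_a$ spanning $\mathbb R^4$ with $\mathbf u_a\cdot\mathbf u_b=\varepsilon_a\varepsilon_bN_{ab}$. From the diagonal of $\mathbf N$ and the identities $\mathbf N^2=n\mathbf N$ and $\mathbf N\mathbf G=\mathbf 0$, we obtain
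$$\|\mathbf u_a\|^2=4,\qquad\sum_a\mathbf u_a\mathbf u_a^T=n\mathbf I_4,\qquad\sum_{a\in\text{group }i}\varepsilon_a\mathbf u_a=\mathbf 0. \tag{S2}$$

Split each group into two *classes* according to $\varepsilon_a$. By (S1) and the Cauchy–Schwarz inequality, $\mathbf u_a\cdot\mathbf u_b$ is

- $-1$ or $3$ for rows in different groups;
- $\pm2$ for rows in opposite classes of one group;
- $0$ or $\pm4$ for rows in one class.

The value $-4$ cannot occur, because two opposite vectors cannot both have inner products in $\{-1,3\}$ with a vector of another group. So distinct vectors of a class are orthogonal. By (S2), the two classes of a group have the same sum $\mathbf t$. It follows that both classes are nonempty and $\mathbf t\ne\mathbf 0$.

Three distinct vectors of one class, together with one vector of the opposite class, would have Gram determinant $4^3(4-3)=64$. Since $3\cdot64$ is not a square, Lemma S2 excludes this. Each class therefore has at most two distinct vectors.

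Consider the matrix of cosines between the distinct vectors of the two classes. It has entries $\pm1/2$ and size at most $2\times2$. Since $\mathbf t$ lies in the span of each class, its two coordinate vectors are singular vectors of this matrix with singular value 1. The Frobenius norm is at most 1, so the matrix is $2\times2$ of rank one, and these singular vectors have entries of equal absolute value. The coordinates of $\mathbf t$ are twice the multiplicities, so all four multiplicities are equal.

Thus group $i$ consists of $m/4$ copies each of four vectors $\mathbf u,\mathbf u',\mathbf v,\mathbf v'$, where
$$\mathbf u\perp\mathbf u',\qquad\mathbf v\perp\mathbf v',\qquad\mathbf u+\mathbf u'=\mathbf v+\mathbf v'=:\mathbf s_i,\qquad\|\mathbf s_i\|^2=8.$$
By (S2), the twelve vectors $\mathbf w$ of the three groups satisfy $\sum\mathbf w\mathbf w^T=12\,\mathbf I_4$.

Fix $\mathbf w$ in group 3 and let $i\in\{1,2\}$. Then $\mathbf w\cdot\mathbf s_i=\pm2$, since the value $6$ exceeds $\sqrt{32}$. The squared inner products of $\mathbf w$ with the four vectors of group $i$ sum to $4$ if $\mathbf w\cdot\mathbf s_i=-2$, and to $20$ otherwise. Within group 3 they sum to $24$. The total must be $48$, so
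$$\{\mathbf w\cdot\mathbf s_1,\ \mathbf w\cdot\mathbf s_2\}=\{2,-2\}.$$
Hence $\mathbf s_3\perp\mathbf s_1+\mathbf s_2$. The same holds with the groups permuted, so the $\mathbf s_i$ are pairwise orthogonal.

Now the sum of $(\mathbf w\cdot\mathbf s_1)(\mathbf w\cdot\mathbf s_2)$ over all twelve vectors equals $12\,\mathbf s_1\cdot\mathbf s_2=0$. But groups 1 and 2 each contribute $8\,\mathbf s_1\cdot\mathbf s_2=0$, while group 3 contributes $-16$. This contradiction completes the proof. ∎

The constructions use two elementary facts. First,
$$[\alpha,\beta]\cdot[\alpha',\beta']=\tfrac12(\alpha\alpha'+\beta\beta'). \tag{S3}$$
Pairing the entries in each row of $H_{2t}$ therefore gives $2t$ orthogonal words of length $t$ on two letters.

Second, we may *substitute* pairwise orthogonal $\pm1$ vectors of length $L$ for the letters. This multiplies all inner products of words by $L$. Substitutions from disjoint subsets of one orthogonal family give mutually orthogonal columns. If the substituted vectors sum to zero on consecutive blocks of size $m$, so do the resulting columns.

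**Proof of Theorem 2.** Since $U_{xx}=C_{xx}=0$, for every $y\le R-1$ we have
$$\mathbf w_{x,s}(y)=[U_{xy},sC_{xy}]+s\delta_{xy}\mathbf e_3.$$
Using (S3), $\mathbf U\mathbf U^T=R\,\mathbf I$ and $\mathbf C\mathbf C^T=(R-2)\mathbf I$, we obtain
$$\mathbf w_{x,s}\cdot\mathbf w_{x',s'}=\tfrac12(\mathbf U\mathbf U^T)_{xx'}+\tfrac12ss'(\mathbf C\mathbf C^T)_{xx'}+ss'\delta_{xx'}=\tfrac R2(1+ss')\delta_{xx'} .$$
So the $2k$ words are orthogonal, and substitution gives an $(R,4,2k)$-array. For (i), take $k=R-1$ and let $\mathbf U$ be the first $R-1$ rows of the larger conference matrix.

For (ii), the upper bound is Theorem 1. The lower bound uses concatenation, an idea applied to partial Hadamard matrices by de Launey and Gordon (2001). We need the following form of the three-primes theorem: for each $\epsilon>0$, every large odd $N$ is a sum $q_1+q_2+q_3$ of primes exceeding $(1/3-\epsilon)N$, with $q_2\equiv q_3\equiv3\pmod4$.

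This statement follows from Green and Tao (2010) for the forms $4a+3$, $4b+3$ and $N-6-4a-4b$, which have complexity one. All three forms are odd, and the local factors at odd primes are those of the ternary Goldbach problem, so the singular series is bounded away from zero.

Apply the statement with $N=w-3$ for $w=R\pm1$, and put $k=\lfloor(1/3-\epsilon)(R-4)\rfloor$. Place side by side the first $k$ rows of Paley's conference matrix of order $q_1+1$ and of his Hadamard matrices of orders $q_2+1$ and $q_3+1$. This gives a $k\times w$ partial conference matrix. Hence $f(R,4)\ge2k$. ∎

**Proof of Theorem 3.** The upper bounds follow from Theorem 1. Normalize each Hadamard matrix that supplies letters so that its first column is $\mathbf 1$.

(i) Order the rows of $H_{2m}$ so that its second column is $(\mathbf 1_m^T,-\mathbf 1_m^T)^T$. The other $2m-2$ columns sum to zero on both halves. Split them into $m-1$ pairs, and substitute each pair into the $R$ words of length $R/2$ given by $H_R$. This yields $R(m-1)$ columns.

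(ii) Split the $m-1$ nonconstant columns of $H_m$ into $(m-2)/2$ pairs and one remaining column. Substitute each pair into the $2R$ words of length $R$ given by $H_{2R}$. Substitute the remaining column into two orthogonal one-letter words of length $R$, which exist because $R$ is even. This yields $R(m-2)+2$ columns.

(iii) The case $m=4$ is Theorem 2(i). For $8\mid m$, divide each group into two halves. Split the nonconstant columns of $H_{m/2}$ into $(m-4)/4$ pairs and one remaining column $\mathbf h$. Substitute each pair into the $4R$ words of length $2R$ given by $H_{4R}$. This yields $R(m-4)$ columns that sum to zero on every half-group.

The three vectors $(\mathbf 1,-\mathbf 1)$, $(\mathbf h,\mathbf h)$ and $(\mathbf h,-\mathbf h)$ of length $m$ are pairwise orthogonal and sum to zero. On each half, they are orthogonal to all the paired columns. Substituting them into the words of Algorithm 1 adds $2R-2$ columns, for a total of $n-2R-2$. ∎

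Remark 2 follows in the same way. Substitute disjoint triples into the words of Algorithm 1, taking the triples from the $m-1$ nonconstant columns of $H_m$, or from the $2m-2$ columns used in part (i).

**Proof of Theorem 4.** (i) Put $\mathbf P=\mathbf G\mathbf G^T/m$ and
$$\mathbf T=\mathbf Z^T\{\mathbf I-(1-\gamma)\mathbf P\}\mathbf Z/n.$$
By Fischer's inequality, $|\mathbf M|\le D_0|\mathbf T|$. The Gram determinant $|\mathbf T|$ is a convex quadratic function of each column of $\mathbf Z$, so its maximum over the cube is attained at a $\pm1$ matrix. Suppose, for a contradiction, that such a matrix has $|\mathbf T|>e^{-\eta}$.

We first show that $\mathbf N$ is close to a matrix of rank $r$. Let
$$\mathbf Y=(\mathbf I-\mathbf P)\mathbf Z/\sqrt n,\qquad\mathbf Y_1=\mathbf P\mathbf Z/\sqrt n,\qquad\kappa=\|\mathbf Y_1\|_F^2.$$
Then $\mathbf T=\mathbf Y^T\mathbf Y+\gamma\mathbf Y_1^T\mathbf Y_1$ and $\operatorname{tr}\mathbf T=d-(1-\gamma)\kappa$. With $\lambda_j$ the eigenvalues of $\mathbf T$ and $\psi(\lambda)=\lambda-1-\log\lambda\ge0$,
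$$\sum_j\psi(\lambda_j)+(1-\gamma)\kappa=-\log|\mathbf T|<\eta .$$

Since $\gamma\le1/2$, we get $\kappa\le2\eta$. Also $\psi>0.3$ on $[2,\infty)$ and $\psi(\lambda)\ge(\lambda-1)^2/4$ on $(0,2]$. Hence all $\lambda_j<2$ and $\|\mathbf T-\mathbf I\|_F\le2\sqrt\eta$. It follows that the spectral norm of $\mathbf Y$ is at most $\sqrt2$, and that
$$\|\mathbf Y^T\mathbf Y-\mathbf I\|_F\le2\sqrt\eta+\eta<1.$$

So $\mathbf Y$ has rank $d$. Let $\boldsymbol\Pi$ be the projection onto its column space. Then
$$\|\mathbf Y\mathbf Y^T-\boldsymbol\Pi\|_F\le2\sqrt\eta+\eta,\qquad\|\mathbf Z\mathbf Z^T/n-\mathbf Y\mathbf Y^T\|_F\le2\sqrt{2\kappa}+\kappa\le4\sqrt\eta+2\eta .$$
Therefore $\mathbf N=n\mathbf Q+\boldsymbol\Delta$, where $\mathbf Q=\mathbf I-\mathbf P-\boldsymbol\Pi$ is an orthogonal projection of rank $r$ and $\|\boldsymbol\Delta\|_F\le7n\sqrt\eta$.

Next choose all $a_i$ and $b_i$ independently and uniformly from group $i$. For any $n\times n$ matrix $\mathbf A$, we have $\mathrm E\|\mathbf A[a,b]\|_F^2=\|\mathbf A\|_F^2/m^2$. By Markov's inequality with factor 3, some choice satisfies both
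$$\|\boldsymbol\Delta[a,b]\|_F\le13R\sqrt\eta,\qquad\|n\mathbf Q[a,b]\|_F\le R\sqrt{3r}\le R(R-1),$$
where the last step uses $r\le R-2$.

The singular values of $\mathbf N[a,b]$ then satisfy $\tau_1\le R^2$ and $\tau_{r+1}\le13R\sqrt\eta$. By Lemma S1 and the assumption on $d$, this integer matrix has a nonzero minor of order $r+1$. Hence
$$1\le\tau_1\cdots\tau_{r+1}\le13R^{2r+1}\sqrt\eta\le13R^{-3}<1,$$
which is a contradiction.

(ii) Take $d$ columns of the array with $R'$ groups from Theorem 3(i), and merge $R'-R$ disjoint pairs of groups. The columns remain orthogonal and sum to zero in every group, so $\mathbf M$ is diagonal. Since $R'<2R$, every group has more than $m/2$ points. Thus
$$|\mathbf M|=n^d\sum_{i=1}^R\frac{n_i}{1+n_i\rho}>\frac{n^{d+1}}{2+m\rho}=\frac{1+m\rho}{2+m\rho}D_0>e^{-1/(1+m\rho)}D_0 .$$
For $m\rho\ge1/\eta$, this exceeds the bound in (i). ∎
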